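# Approximating Small Class Covers and Geometric Set Covers within a Factor of $d+1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the class cover problem when the optimal number $k$ of centers is small, allowing a running time that is polynomial in the input size times a function of $k$. For points in $\mathbb{R}^d$, with $d$ fixed, we find a cover with at most $(d+1)k$ centers in time $(k+1)^{O(k)}n^{O(1)}$. The algorithm applies to any set cover problem in which $m$ sets form $O(m^D)$ cells, where it performs within a factor $\lfloor D\rfloor+1$ of optimal. At this running time, a constant therefore replaces the known $O(\log k)$ factor for every class of bounded VC-dimension. Under the Exponential Time Hypothesis, $\lfloor D\rfloor+1$ is exactly the best factor for the general problem, and for Euclidean class cover the factor must grow linearly with $d$. We also give a bicriteria version for mislabeled data in fixed dimension.

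## 1 Introduction

One way to measure how hard two classes are to tell apart is to count the examples needed to describe one of them. Cannon and Cowen [6] turned this count into an optimization problem. Let $B$ and $R$ be disjoint nonempty sets of *blue* and *red* points in a metric space, with $|B|+|R|=n$. Their *class cover* problem is

$$\text{minimize } |S| \quad\text{over } S\subseteq B \quad\text{such that}\quad \max_{x\in B}\operatorname{dist}(x,S)<\min_{x\in R}\operatorname{dist}(x,S).$$

In words, balls of a common radius around $S$ must contain all of $B$ and none of $R$. We write $k$ for the optimum.

The data sets of interest for classification are those in which $k$ is small, however large $n$ may be. Exhaustive search still takes about $n^k$ steps on them. We therefore consider *parameterized* algorithms, whose running time is a computable function of $k$ times a polynomial in the input size. How close to $k$ can such an algorithm come?

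In an arbitrary metric space, Cannon and Cowen achieve the factor $\ln n+1$ in polynomial time. The problem contains dominating set, so no parameterized algorithm achieves a factor depending only on $k$, unless $\mathrm{FPT}=\mathrm{W}[1]$ [17]. In the Euclidean plane, local search gives an approximation scheme [23]. For fixed $d\ge3$, the best guarantee we know of, even for parameterized algorithms, is the factor $O(\log k)$ of Brönnimann and Goodrich [5]. An approximation scheme for every fixed $d$ is stated in [6], but it calls the algorithm of Hochbaum and Maass [16], which places balls freely rather than at prescribed centers. Theorem 2.8 below shows that, under the Exponential Time Hypothesis (ETH), there is no such scheme for $d>32$.

The factor $O(\log k)$ holds for every set system of bounded VC-dimension, and there are known obstacles to improving it. The bound on $\varepsilon$-nets behind it is tight for simple geometric ranges [24]. Gaps of this kind have been turned into conditional hardness for halfspaces in $\mathbb{R}^6$ [11]. In polynomial time, under a standard assumption, a logarithmic factor is necessary even when two sets never share more than one element [18]. Solving the problem exactly is W[1]-hard in VC-dimension two [4]. On the positive side, Badanidiyuru, Kleinberg and Lee [2] gave a parameterized approximation scheme for maximum coverage in bounded VC-dimension. It covers a $1-\varepsilon$ fraction of the points with $k$ sets, but repeating it until nothing is left can take a number of rounds that grows with $n$.

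**Our results.** A collection of sets divides the ground set into *cells*, two points lying in the same cell when they belong to the same members of the collection. Say that a class of set systems has *exponent* $D\ge1$ if, for some constant $c\ge1$, any $m\ge1$ sets form at most $cm^D$ cells. Balls in $\mathbb{R}^d$ have exponent $d$, as do all regions of $\mathbb{R}^d$ described by boundedly many polynomial inequalities of bounded degree [20]. A class has a finite exponent exactly when its VC-dimension is bounded [1, 20]. We prove the following.

* Set cover with exponent $D$ has a deterministic $(\lfloor D\rfloor+1)$-approximation that runs in $(k+1)^{O(k)}$ times polynomial time (Theorem 3.4). For class cover in $\mathbb{R}^d$, $d$ fixed, the factor is $d+1$ (Theorem 3.5).
* Under ETH, no smaller constant than $\lfloor D\rfloor+1$ can be achieved by parameterized algorithms for all classes of exponent $D$. The hard sets are unions of boundedly many boxes in $\mathbb{R}^{\lfloor D\rfloor}$ (Theorem 2.3). The same threshold holds for metric class cover when the red-free balls have exponent $D$ (Corollary 2.4 and Theorem 3.5).
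* Under ETH, for $d\ge32$, no parameterized algorithm achieves the factor $d/16-1$ for class cover in $\mathbb{R}^d$, even with one red point (Theorem 2.8). The best Euclidean factor is thus $\Theta(d)$. We do not determine the constant.
* Cannon and Cowen conjectured that a version of their problem that tolerates mistakes can be approximated. In fixed dimension we give a parameterized algorithm for it that uses $d+2$ times the allowed number of centers (Theorem 4.1).

The algorithm first computes many solutions of size $k$, each covering almost everything, in such a way that every point is missed by very few of them. It then finds $\lfloor D\rfloor+1$ of these solutions that together miss nothing. The first stage combines iterative reweighting [5, 8] with an easy additive form of the result of [2]. The second is the counting argument from Matoušek's fractional Helly theorem [21]. Moran and Yehudayoff [22] use a related sequence of boosting and sparsification for sample compression. What is new here is to apply the counting argument to the regions left uncovered by entire solutions. This puts all dependence on $k$ into the running time and none into the approximation factor.

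We begin with the hardness results, then give the algorithm, and end with applications to classification and open problems. The algorithm can be read independently of Section 2.

## 2 Hardness results

Write $[q]=\{1,\dots,q\}$. A *label cover* instance consists of a bipartite multigraph $(U,V,E)$, a nonempty set $\Sigma_u\subseteq[q]$ for each $u\in U$, and a map $\pi_e:\Sigma_u\to[q]$ for each edge $e=(u,v)$. A labeling gives each $u$ a label $b\in\Sigma_u$ and each $v$ a label $a\in[q]$. It satisfies $e$ if $\pi_e(b)=a$. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

**Theorem 2.1** [13, 26] *Assume ETH. For every $\gamma>0$ there is a $\Delta$ such that no algorithm with running time $f(|E|)q^{O(1)}$, $f$ computable, distinguishes instances of value $1$ from instances of value at most $\gamma$. This holds for biregular graphs with degrees at most $\Delta$ and $|U|\ge|V|$.*

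This form follows from the cited results by standard steps. Guruswami, Lin, Ren, Sun and Wu [13] prove, under ETH, a constant gap with perfect completeness for binary constraint satisfaction parameterized by the number of variables. Expander replacement makes the constraint graph regular of constant degree, with a loss independent of the alphabet (see [9]). Take $U$ to be the constraints and $V$ the variables. A constant number of parallel repetitions lowers the soundness to $\gamma$, since Rao's bound for projection games [26] does not depend on the alphabet either.

Each reduction below runs in time polynomial in $|E|$ and $q$. When the value is $1$, the resulting optimum is bounded by a function of $|E|$. A parameterized approximation algorithm, stopped after the corresponding time, would then contradict Theorem 2.1. If the constructed sets do not cover the ground set at all, we reject immediately, so we may assume that they do.

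### 2.1 Unions of boxes

Fix an integer $d\ge1$ and $0<\varepsilon<1$. Put
$$\delta=\frac{\varepsilon}{2(d+1)},\qquad L=\frac{4(d+1)}{\delta^2},\qquad \gamma=\frac{\delta}{4dL}.$$
Given an instance from Theorem 2.1, let $Q=\lceil |U|/(\delta|V|)\rceil$ and $K=Q|V|+|U|$. Since $|V|\le|U|$,
$$|U|/\delta\le Q|V|\le 2|U|/\delta. \tag{1}$$

For each $e\in E$ and $i\in[Q]$, place a copy $G_{e,i}$ of the grid $[q]^d$ in $\mathbb{R}^d$, with the copies far apart. These are the points to be covered. There are two kinds of sets.

* For $v\in V$, $i\in[Q]$ and $a\in[q]$, the set $A(v,i,a)$ contains the points of $G_{e,i}$ with *no* coordinate equal to $a$, for every edge $e$ at $v$.
* For $u\in U$ and $b\in\Sigma_u$, the set $C(u,b)$ contains the points of $G_{e,i}$ with *some* coordinate equal to $\pi_e(b)$, for every edge $e$ at $u$ and every $i$.

A set of the first kind is cut out by at most $2^d\Delta$ axis-parallel boxes, and one of the second kind by at most $dQ\Delta$. Since $Q\le\Delta/\delta+1$, these numbers are bounded in terms of $d$ and $\varepsilon$.

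**Proposition 2.2** *If the value is $1$, there is a cover with $K$ sets. If the value is at most $\gamma$, every cover has more than $(d+1-\varepsilon)K$ sets.*

**Proof:** Given a labeling that satisfies every edge, take $A(v,i,a)$ for each $v$ and $i$, where $a$ is the label of $v$, and $C(u,b)$ for each $u$, where $b$ is the label of $u$. On each grid, two of these sets are complementary.

Conversely, suppose a cover has at most $(d+1-\varepsilon)K$ sets. By (1), its size is at most
$$(d+1)(1-2\delta)(1+\delta)Q|V|\le(d+1)(1-\delta)Q|V|.$$
So for at least a $\delta$ fraction of the vertices $v$, there is an $i$ for which the cover uses at most $d$ sets $A(v,i,a)$. Call such a $v$ good. Fix its $i$, and choose $x^v\in[q]^d$ whose coordinates include all of these labels $a$.

Call $u$ good if the cover uses at most $L$ sets $C(u,b)$. By (1), the cover has at most $2(d+1)|U|/\delta$ sets, so all but a $\delta/2$ fraction of $U$ is good. By biregularity, at least a $\delta/2$ fraction of the edges have two good ends.

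Let $e=(u,v)$ be such an edge. No chosen set of the first kind covers the point $x^v$ of $G_{e,i}$. Hence $\pi_e(b)$ is a coordinate of $x^v$ for some chosen $C(u,b)$. Label each good $v$ by a random coordinate of $x^v$, and each good $u$ by a random one of its chosen labels, if it has any. The expected fraction of satisfied edges is at least $\delta/(2dL)>\gamma$. □

This proves the following.

**Theorem 2.3** *Assume ETH. For every integer $d\ge1$ and every $\varepsilon>0$ there is a constant $C$ with the following property. No parameterized algorithm approximates set cover within $d+1-\varepsilon$ when the points lie in $\mathbb{R}^d$ and each set is a union of at most $C$ axis-parallel boxes. These set systems have exponent $d$.* □

**Corollary 2.4** *Assume ETH. For every integer $d\ge1$ and every $\varepsilon>0$, there is a class of metric class cover instances whose red-free, blue-centered balls have exponent $d$, and on which no parameterized algorithm achieves the factor $d+1-\varepsilon$.*

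**Proof:** We adapt the dominating set reduction of [6]. Make a blue point for each set and each element, and add one red point. Put distance $1$ between any two sets, between a set and each of its elements, and between the red point and each element. All other distances are $2$.

A feasible solution that contains an element must be all of $B$. The other feasible solutions are exactly the set covers, so the optimum is unchanged. A red-free ball is either a single point, or the elements of one set together with all the points representing sets. Thus $m$ such balls form $O(m^d)$ cells. □

### 2.2 Euclidean class cover

A ball has too few degrees of freedom to play the part of $C(u,b)$, so we need a different construction. Fix $t\ge2$ and put
$$J=3t,\qquad N=J+1,\qquad \Lambda=JN^Jt^2,\qquad \gamma=\frac{1}{(4t+2)J^2\Lambda^2}.$$
Take an instance from Theorem 2.1.

A *star* is a sequence $(e_1,\dots,e_J)$ of edges, repetitions allowed, with a common endpoint in $V$. Let $u_j$ be the other endpoint of $e_j$. A *label* of the star is a tuple $b\in\prod_j\Sigma_{u_j}$ for which all the values $\pi_{e_j}(b_j)$ agree. A *position* $p$ is a star together with a vector of *levels* $\lambda(p)\in[N]^J$. We write $u_j(p)$ for its $j$th vertex, and let $K$ be the number of positions.

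A *test* is a sequence $(p_1,j_1),\dots,(p_t,j_t)$ of positions and distinct coordinates such that

1. the vertices $u_{j_r}(p_r)$ are all the same, and
2. $\lambda_{j_r}(p_r)<\lambda_{j_r}(p_s)$ whenever $s\ne r$.

The positions in a test are distinct, and any reordering of a test is again a test.

We now define a set system. An element is a test together with a sequence $\tau_0,\dots,\tau_t\in\{0,\dots,q\}$, not necessarily monotone, with $\tau_0=0$ and $\tau_t=q$. There is one set $(p,b)$ for each position $p$ and each label $b$ of its star. It contains the element exactly when, for some $r$,
$$p=p_r\quad\text{and}\quad\tau_{r-1}<b_{j_r}\le\tau_r. \tag{2}$$

To find uncovered elements we use a discrete version of the moving knife procedure of Dubins and Spanier [10].

**Proposition 2.5** *Any $t$ pairwise disjoint subsets of $[q]$, each of size less than $t$, can be ordered as $L_1,\dots,L_t$ so that, for some sequence $\tau$ as above, $L_r\cap(\tau_{r-1},\tau_r]=\emptyset$ for every $r$.*

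**Proof:** Let $L[r]$ be the $r$th smallest member of $L$, or $q+1$ if there is none. At step $r$, let $L_r$ be an unused set that maximizes $L[r]$, and put $\tau_r=L_r[r]-1$. Then $\tau_t=q$, and $L_1$ avoids $(0,\tau_1]$.

Let $r>1$. If $\tau_{r-1}=q$, the $r$th interval is empty. Otherwise, the choice at step $r-1$ and disjointness give $L_r[r-1]<L_{r-1}[r-1]$, so $L_r[r-1]\le\tau_{r-1}$. The interval then lies strictly between $L_r[r-1]$ and $L_r[r]$. □

**Proposition 2.6** *If the value is $1$, there is a cover with $K$ sets. If the value is at most $\gamma$, every cover has more than $tK/2$ sets.*

**Proof:** A labeling that satisfies every edge gives each position a label. Consider an element whose common vertex has label $a$. The first $r$ with $\tau_r\ge a$ satisfies (2), so these $K$ sets form a cover.

Now let the value be at most $\gamma$, and choose any $tK/2$ or fewer sets. We find an element that they miss. Call a position *small* if fewer than $t$ of its sets are chosen. At least half of the positions are small. The *trace* of a small position $p$ at coordinate $j$ is $\{b_j:(p,b)\text{ is chosen}\}$.

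A *slot* is a triple $(u,j,\lambda)\in U\times[J]\times[N]^J$. Its traces are the traces at $j$ of the small positions with $u_j(p)=u$ and $\lambda(p)=\lambda$. The slot is *rich* if every set of at most $t^2$ labels is disjoint from one of its traces. For each slot that is not rich, fix a set of at most $t^2$ labels in $\Sigma_u$ that meets all its traces. Let $H_u$ be the union of these sets over the slots of $u$. Then $|H_u|\le\Lambda$, and a slot of $u$ that has a trace disjoint from $H_u$ must be rich.

We first show that many slots are rich. As in Feige's multi-prover reduction [12], call a star *bad* if $\pi_{e_j}(H_{u_j})$ meets $\pi_{e_{j'}}(H_{u_{j'}})$ for some $j\ne j'$. Label each $u$ by a random member of $H_u$. Independently, label each $v$ by choosing a random edge $e'=(u',v)$ and applying $\pi_{e'}$ to a random member of $H_{u'}$. Use an arbitrary label when the set in question is empty. This labeling satisfies at most a $\gamma$ fraction of the edges, so a fixed pair $j\neq j'$ makes a random star bad with probability at most $\Lambda^2\gamma$. Hence at most a $1/(4t+2)$ fraction of the stars are bad.

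If a star is not bad, each of its labels has $b_j\in H_{u_j}$ for at most one $j$. A small position on such a star therefore has at least $J-(t-1)=2t+1$ coordinates whose slots are rich. For a uniformly random position and a fixed $j$, the pair $(u_j(p),\lambda(p))$ is uniform, by biregularity. So for uniform $(u,\lambda)$,
$$\sum_{j=1}^J\Pr[(u,j,\lambda)\text{ is rich}]\ge\Big(\frac12-\frac1{4t+2}\Big)(2t+1)=t.$$

Call $(u,j,\lambda)$ *usable* if some rich slot is obtained from it by strictly lowering $\lambda_j$. Among the $N$ slots obtained by varying $\lambda_j$, every rich slot but the lowest is usable. The expected number of usable coordinates is thus at least $t-J/N>t-1$.

Fix $(u,\lambda)$ with $t$ usable coordinates $j_1,\dots,j_t$, and let $(u,j_r,\lambda^r)$ be corresponding rich slots. From these slots choose small positions $p_1,\dots,p_t$ in turn, so that each trace avoids the fewer than $t^2$ labels in the earlier traces. For $s\ne r$ we have $\lambda^r_{j_r}<\lambda_{j_r}=\lambda^s_{j_r}$, so the pairs $(p_r,j_r)$ form a test. Proposition 2.5, applied to the traces, gives a reordering of this test and a sequence $\tau$ for which no chosen set satisfies (2). □

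**Proposition 2.7** *From this set system one can construct, in polynomial time, a class cover instance in $\mathbb{R}^{8t+3}$ with one red point, whose optimum is one more than the size of a smallest set cover.*

**Proof:** We first express membership by an inner product. Exponential coordinates are used here as in [24, Lemma 2.3]. Number the positions by distinct integers $\iota(p)$, and put $\Gamma=2t+2$. For a set $(p,b)$ and an element, define
$$\Phi=\Gamma\prod_{r=1}^t\big(\iota(p)-\iota(p_r)\big)^2+\sum_{r=1}^t\Gamma^{\,q(\lambda_{j_r}(p_r)-\lambda_{j_r}(p))}\Big(\Gamma^{\,\tau_{r-1}+1-b_{j_r}}+\Gamma^{\,b_{j_r}-\tau_r}\Big).$$
If $p$ is not in the test, then $\Phi\ge\Gamma$. If $p=p_s$, the product vanishes, and each summand with $r\ne s$ is at most $2$ by the condition on levels. The summand with $r=s$ is at most $2$ if (2) holds, and at least $\Gamma$ if it fails. So $\Phi\le2t$ when the set contains the element, and $\Phi\ge2t+2$ when it does not.

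Moreover $\Phi=\langle y,z\rangle$, where $z$ depends only on the element, and $y$ lists the $8t+1$ numbers
$$\iota(p)^i\quad(0\le i\le2t),\qquad \Gamma^{-q\lambda_j(p)\pm b_j}\quad(1\le j\le J).$$
All these numbers have polynomially many bits. Choose a rational $\eta>0$, also with polynomially many bits, so that $\eta\Gamma$ and all the norms $\eta\|y\|$ and $\eta\|z\|$ are at most $1/10$. Represent sets and elements, respectively, by the blue points
$$\Big(-\eta y,\ \sqrt{1-\eta^2\|y\|^2},\ 0\Big)\qquad\text{and}\qquad\Big(\eta z,\ 0,\ \sqrt{1-\eta^2\|z\|^2}\Big).$$
The squared distance between two such points is $2+2\eta^2\Phi$. The gap in $\Phi$ survives rounding the coordinates to polynomially many bits, and we merge any points that coincide. We can then choose rationals $\rho\in(1.4,1.5)$ and $\sigma\in(0,0.1)$ so that a set is within distance $\rho$ of its elements and farther than $\rho+\sigma$ from all other elements. We also take $\sigma$ smaller than every distance between distinct blue points.

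On the last coordinate axis, add a red point $o$ at $3/2$, a blue point $g$ at $3/2+\sigma$, and a blue point $g'$ at $3/2+\sigma+\rho$.

A set cover together with $g'$ is feasible. Indeed, the points representing sets are within distance $1$ of each other, so every blue point is within $\rho$ of a center. The nearest center to $o$ is $g'$, at distance $\rho+\sigma$.

Conversely, let $S$ be feasible. If $g\in S$, then $\operatorname{dist}(o,S)\le\sigma$, which forces $S=B$, and this is larger than the solution just described. Suppose $g\notin S$. Every point representing a set or an element is closer to $o$ than to $g$, so the center nearest to $g$ must be $g'$. Consequently
$$\rho\le\max_{x\in B}\operatorname{dist}(x,S)<\operatorname{dist}(o,S)\le\rho+\sigma.$$
Elements are within distance $1$ of $o$, so none of them is a center. They are also farther than $\rho+\sigma$ from $g'$. The centers other than $g'$ therefore form a set cover. □

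**Theorem 2.8** *Assume ETH, and fix $d\ge32$. No parameterized algorithm approximates class cover in Euclidean $\mathbb{R}^d$ within a factor of $d/16-1$, even on instances with one red point.*

**Proof:** Take $t=\lfloor(d-3)/8\rfloor$, and pad the coordinates with zeros. By Propositions 2.6 and 2.7, the optimum is at most $K+1$ in one case and more than $tK/2$ in the other. Since $d/16-1\le t/2-3/8$ and $K\ge N>3t$, we have $(d/16-1)(K+1)\le tK/2$. □

## 3 A $(\lfloor D\rfloor+1)$-approximation algorithm

Fix $c$ and $D$. Constants in $O(\cdot)$ may depend on them. Let $\mathcal S$ be a collection of subsets of a set $X$ of $n\ge2$ points, such that any $m\ge1$ of the sets form at most $cm^D$ cells. The VC-dimension of $\mathcal S$ is then at most a constant $\nu$ [1].

For use in Section 4, we give each set a nonnegative cost and fix a budget $v$. In this section $k\geq 1$ is a trial value for the optimum. A family $F\subseteq\mathcal S$ is *admissible* if it has at most $k$ sets and total cost at most $v$. For ordinary set cover all costs are zero. The *hole* of $F$ is $H(F)=X\setminus\bigcup F$.

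We first describe a subroutine, `Almost-Cover`, which finds an admissible family with a light hole. The main algorithm, `Overlay`, calls it repeatedly and then superimposes a few of its answers.

**Algorithm Almost-Cover**

**Input:** The set system, $k$, $v$, nonnegative weights $w$ on $X$ of total $W>0$, and an accuracy $0<\delta<1$.

**Output:** An admissible family.

1. Scan the sets in order of nondecreasing cost. Keep a set $A$ if $w(A\triangle A')>\delta W/k$ for every set $A'$ already kept.
2. Among the admissible families of kept sets, output one whose hole has least weight.

**Proposition 3.1** *The output $F$ satisfies $w(H(F))\le w(H(F^*))+\delta W$ for every admissible $F^*$. The running time is $(2k/\delta)^{O(k)}$ times a polynomial in the input size.*

**Proof:** Each set of $F^*$ differs by weight at most $\delta W/k$ from a kept set of no greater cost. Replacing every set in this way preserves admissibility and adds at most $\delta W$ to the weight of the hole.

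For the running time we use Haussler's packing theorem [14]. It says that a family of VC-dimension at most $\nu$, whose pairwise symmetric differences have probability more than $\eta$, has at most $e(\nu+1)(2e/\eta)^\nu$ members. Hence $O((k/\delta)^\nu)$ sets are kept, and Step 2 can try all choices of at most $k$ of them. □

### 3.1 The main algorithm

Let $t=\lfloor D\rfloor+1$, and let $m$ be the least positive integer with
$$\binom mt>2c(km)^D. \tag{3}$$
Because $t>D$, such an $m$ exists, and $m=O(k^{D/(t-D)})$. Put
$$\beta=\frac1{2m},\qquad\delta=\frac\beta5,\qquad M=\Big\lceil\frac{\log_2n}{\delta}\Big\rceil.$$

**Algorithm Overlay**

**Input:** The set system, $k$ and $v$.

**Output:** A cover of $X$ that is a union of $t$ admissible families, or "no admissible cover".

1. Set $w(x)\leftarrow1$ for each $x\in X$.
2. For $i=1$ to $M$:
   * Let $F_i$ be the output of `Almost-Cover` with weights $w$ and accuracy $\delta$.
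   * If $w(H(F_i))>\delta\,w(X)$, output "no admissible cover" and stop.
   * Double the weight of each point in $H(F_i)$.
3. Try all choices of $t$ families from $F_1,\dots,F_M$, repetitions allowed, and output a union that covers $X$.

By Proposition 3.1, the algorithm stops in Step 2 only if no admissible family covers $X$. We must show that Step 3 succeeds whenever it is reached.

**Proposition 3.2** *If in every round the hole has at most a $\delta$ fraction of the current weight, then each point lies in at most $\beta M$ of the holes $H(F_i)$.*

**Proof:** The final total weight is at most $n(1+\delta)^M$. A point in $\ell$ holes has final weight $2^\ell$. So $\ell\le\log_2n+M\log_2(1+\delta)\le3\delta M\le\beta M$. □

The next step follows the counting argument of [21]. If every $t$ holes had a common point, then $m$ random holes would form on the order of $m^t$ cells. But these holes are built from only $km$ sets.

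**Proposition 3.3** *Let $F_1,\dots,F_M$ be families of at most $k$ sets each, and let $Y$ be the set of points lying in at most $\beta M$ of their holes. Then some $t$ of the families, repetitions allowed, together cover $Y$.*

**Proof:** Suppose not. For each $t$-tuple of indices, fix a *witness*, a point of $Y$ that lies in all of the corresponding holes.

Draw $i_1,\dots,i_m$ independently and uniformly from $[M]$. For a $t$-element set $T\subseteq[m]$, let $x_T$ be the witness of $(i_j)_{j\in T}$. Call $T$ *exact* if
$$\{j\in[m]:x_T\in H(F_{i_j})\}=T.$$
For $j\notin T$, the index $i_j$ is independent of $x_T$. Since $x_T\in Y$, it lies in $H(F_{i_j})$ with probability at most $\beta$. So $T$ is exact with probability at least $1-m\beta=1/2$, and for some outcome at least $\frac12\binom mt$ sets $T$ are exact.

Fix this outcome. The families drawn contain at most $km$ sets in all, and two points in the same cell of these sets lie in the same holes. The witnesses of distinct exact sets therefore lie in distinct cells. This gives $\frac12\binom mt\le c(km)^D$, contrary to (3). □

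So `Overlay` is correct. It makes $M=(k+1)^{O(1)}\log n$ calls to `Almost-Cover`, each with $1/\delta=(k+1)^{O(1)}$ and with weights of $O(M)$ bits. It then checks $M^t$ unions. For ordinary set cover, run it with $k=1,2,\dots$ until it returns a cover, which happens no later than when $k$ reaches the optimum. We arrive at the main theorem.

**Theorem 3.4** *For every class of set systems of exponent $D$, there is a deterministic algorithm that finds a cover with at most $(\lfloor D\rfloor+1)k$ sets, where $k$ is the optimum. Its running time is $(k+1)^{O(k)}$ times a polynomial in the input size.* □

The time is polynomial when $k=O(\log n/\log\log n)$. Theorem 2.3, applied with $d=\lfloor D\rfloor$, shows that under ETH the factor cannot be lowered for any $D\ge1$, whatever computable dependence on $k$ is allowed.

### 3.2 Special case of class cover in fixed dimension

**Theorem 3.5** *For fixed $d$, class cover in Euclidean $\mathbb{R}^d$ has a deterministic $(d+1)$-approximation that runs in $(k+1)^{O(k)}$ times polynomial time, where $k$ is the optimum. On metric instances whose red-free, blue-centered balls have exponent $D$, the same holds with the factor $\lfloor D\rfloor+1$.*

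**Proof:** We use the reduction to set cover from [6]. For each $\alpha\in\{\operatorname{dist}(b,R):b\in B\}$, let $\mathcal S_\alpha$ consist of the open balls of radius $\alpha$ that have a blue center and contain no red point. The centers of any cover of $B$ from $\mathcal S_\alpha$ are feasible. Conversely, an optimal solution $S^*$ gives a cover from $\mathcal S_\alpha$ when $\alpha=\min_{s\in S^*}\operatorname{dist}(s,R)$.

For $k=1,2,\dots$, run `Overlay` on each of these at most $n$ set systems, and stop at the first cover found. In $\mathbb{R}^d$ the exponent is $d$, since $m$ balls form $O(m^d)$ cells. □

The factor $d+1$ also holds in the variant of Priebe et al. [25], where each blue point $b$ has its own radius $\operatorname{dist}(b,R)$. That variant is a single set cover problem with balls, so Theorem 3.4 applies directly.

## 4 Applications to Classification

A class cover defines a classifier, which calls a new point blue when it falls in one of the balls. A few wrong training labels can make every exact cover large. For this reason Cannon and Cowen proposed fixing $k$ and minimizing the number of *violations*, meaning pairs of a chosen ball and a red point inside it. They conjectured that some form of approximation is possible [6, Section 5].

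The number of centers has to be relaxed. A multiplicative guarantee on mistakes forces an exact cover whenever one of size $k$ exists. By Theorem 2.8, under ETH, a parameterized algorithm then needs $\Omega(d)\,k$ centers. We show that this many suffice, even if blue points may be omitted as well. Balls are closed in the following statement.

**Theorem 4.1** *Fix $d$. We are given $B,R\subset\mathbb{R}^d$, integers $k\ge1$ and $z,v\ge0$, and $0<\varepsilon\le1$. Suppose that some $k$ or fewer blue-centered balls of a common radius omit at most $z$ blue points and have at most $v$ violations. Then in $(2k/\varepsilon)^{O(k)}$ times polynomial time one can find at most $(d+2)k$ blue-centered balls of a common radius that omit at most $(1+\varepsilon)z$ blue points and have at most $(d+2)v$ violations. If $z=0$, both factors $d+2$ can be replaced by $d+1$.*

**Proof:** By shrinking the balls, we may assume that their radius is zero or a distance between two blue points. We try every such radius and keep any answer that meets the stated bounds, so it is enough to consider the correct one. Let $X=B$, and let the cost of a ball be the number of red points in it. If $z=0$, run `Overlay`.

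Let $z\ge1$. Take $\beta$, $\delta$ and $M$ as in Section 3.1 with $D=d$, and put $h=z/\delta$. We first find $d+1$ admissible families that leave at most $4h$ blue points uncovered. If $|B|\le h$ there is nothing to do. Otherwise, start with all weights equal to $h/|B|$ and repeat the following $M$ times:

1. Call `Almost-Cover` with accuracy $\delta$.
2. Replace $w(x)$ by $\min\{1,2w(x)\}$ for each $x$ in the hole.
3. Divide all weights by $1+2\delta$.

Each weight is always at most $1$. If the total weight is at most $h$ before a round, then the hole has weight at most $z+\delta h=2\delta h$, by Proposition 3.1. The total is therefore at most $h$ after the round as well.

When a point lies in a hole, call this a *light* miss if its weight is at most $1/2$, and a *heavy* miss otherwise. A point with $\ell$ light misses has final weight at least $(h/|B|)\,2^\ell(1+2\delta)^{-M}$. Since this is at most $1$ and $h\ge1$,
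$$\ell\le\log_2|B|+3\delta M\le4\delta M.$$
Each round has at most $4\delta h$ heavy misses, so at most $4h$ points have more than $\delta M$ of them. Every other point lies in at most $5\delta M=\beta M$ holes. By Proposition 3.3, some $d+1$ of the families cover all these other points, and we find them by enumeration.

If any blue points remain uncovered, give them weight $1$ and all others weight $0$. Call `Almost-Cover` once more, with accuracy $\varepsilon\delta/4$. At most $z+(\varepsilon\delta/4)\cdot4h=(1+\varepsilon)z$ points are left. We have used $d+2$ admissible families in all. □

Cannon and Cowen also proposed $k$ as a measure of how well two classes are separated. Our argument shows that, at a given radius and up to the factor $d+1$, a large cover size is always forced by a set of blue points whose size does not depend on $n$.

**Theorem 4.2** *For every class of set systems of integer exponent $d$ and every $k\ge1$, there is an $s=O(k^{d+1}\log^2(k+1))$ with the following property. If every $s$ or fewer points can be covered by $k$ sets, then all the points can be covered by $(d+1)k$ sets.*

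**Proof:** Here $1/\delta=O(k^d)$. The holes of families of at most $k$ sets form a set system of VC-dimension $\nu'=O(k\log(k+1))$ [3]. By the $\varepsilon$-net theorem [15, 3], for any weights there is a set of $s=O(\nu'\delta^{-1}\log\delta^{-1})$ points that meets every hole with more than a $\delta$ fraction of the weight. Some $k$ sets cover these points, so their hole has at most a $\delta$ fraction of the weight. Use such a family in each round of `Overlay`, and apply Propositions 3.2 and 3.3. □

The factor $d+1$ in Theorem 4.2 is optimal, with no complexity assumption. On $[q]^d$, take the sets $\{x:\text{no coordinate of }x\text{ equals }a\}$ for $a\in[q]$. When $q>ds$, any $s$ points lie in one set, but no $d$ sets cover the grid. Taking $k$ disjoint copies gives an example for every $k$, with a constant $c$ that depends only on $d$.

## 5 Conclusions and Open Problems

Under ETH, the exponent of a class of set systems fixes the worst-case parameterized approximation factor at exactly $\lfloor D\rfloor+1$. For equal Euclidean balls we have only placed the factor between $d/16-1$ and $d+1$. The approximation scheme in the plane shows that balls can be easier than general regions. What is the right constant for large $d$, and what is the right factor in $\mathbb{R}^3$?

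The dependence on $k$ is a second question. For general systems of bounded exponent it is unlikely to be polynomial, by [18]. We do not know whether a constant factor can be achieved in time $2^{O(k)}n^{O(1)}$. It would also be useful to know which of the low-dimensional problems shown to be APX-hard by Chan and Grant [7] have parameterized approximation schemes.

Theorem 4.1 counts a red point once for each ball that contains it, as proposed in [6]. Counting it only once would measure the training error of the classifier. That cost is not additive over the balls, and our constant-factor guarantee does not extend to it.

Finally, our lower bounds use ETH only through Theorem 2.1. We ask whether they can be proved from $\mathrm{FPT}\ne\mathrm{W}[1]$ by a direct reduction.
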